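# Optimal Locally Private Federated Learning with Nonsmooth Composite Objectives and Nearly Linear Gradient Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the optimal error of differentially private convex optimization can be attained with a nearly linear number of subgradient evaluations, in every dimension and without smoothness. The result holds for federated learning with an untrusted server, heterogeneous data and composite objectives. With $n$ workers holding $m$ records each, the proposed algorithm uses $O(nm\log^4(nm))$ subgradients. Even for a single worker, the best previous bound known to us is of order $m^{4/3}$ when the dimension is comparable to $m$. Each worker hides its subgradients in a few private buffers, which it mixes with the public iterate by a step that leaves a Gaussian measure invariant. An entropy argument then controls the correlation between the privacy noise and the subgradients.

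## 1. Introduction

In federated learning (FL), workers train a common model through a server while keeping their data. If the server is not trusted, the messages of each worker must be differentially private [2] with respect to its records. Following Zhang, Fay and Johansson [1], we call this local differential privacy (LDP). It is also known as inter-silo record-level privacy [3]. A protocol for a single worker is, in particular, a private algorithm in the central model.

The work [1] treats strongly convex composite problems and allocates the privacy budget over time so that the error does not grow with the number of iterations. Its losses must be smooth, every worker computes a full gradient in every round, and subsampling is left for future work. The attainable error is by now well understood. For convex $B$-Lipschitz losses on a domain of diameter $D$ in $\mathbb R^d$, the excess population risk is of order

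$$BD\left(\frac1{\sqrt{nm}}+\frac{\sqrt{d\ln(1/\delta)}}{\epsilon m\sqrt n}\right).\tag{1}$$

This is the optimal rate for $n=1$ [5], and it matches the federated lower bound of [3] up to logarithms.

The computation needed to reach (1) has remained open. Without privacy, one pass of the subgradient method is optimal. Feldman, Koren and Talwar [6] showed that one pass also suffices under central privacy if the losses are smooth enough. For nonsmooth losses, a sequence of papers lowered the cost from $m^2$ to $m^{4/3}$ [7–10]. Nearly linear bounds were known for $d\lesssim\sqrt m$ [10] and for generalized linear losses [11]. The one-pass method of [12] needs no smoothness, but its privacy term is $d^{1/4}/\sqrt{\epsilon m}$. For heterogeneous FL, the bounds of Gao, Lowy, Zhou and Wright [4] are superlinear in both $n$ and $m$.

**Table 1.** Subgradient evaluations needed to reach (1), for $d=m$ and constant $\epsilon$. Logarithmic factors are omitted.

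| Algorithm | Workers | Nonsmooth losses | Evaluations |
|---|---|---|---|
| Feldman et al. [6] | $1$ | no | $m$ |
| Bassily et al. [7] | $1$ | yes | $m^2$ |
| Asi et al. [8] | $1$ | yes | $m^{3/2}$ |
| Kulkarni et al. [9] | $1$ | yes | $m^{11/8}$ |
| Carmon et al. [10] | $1$ | yes | $m^{4/3}$ |
| Gao et al. [4] | $n$ | no | $n^{5/4}m^{1/4}+(nm)^{9/8}$ |
| Gao et al. [4] | $n$ | yes | $n^{3/2}m^{3/4}+n^{5/4}m^{11/8}$ |
| Proposed | $n$ | yes | $nm$ |

**Contribution.** We give an LDP algorithm for nonsmooth composite problems with three guarantees.

- It attains (1), with no extra logarithm in the error, using $O(nm\log^4(nm))$ subgradients (Theorem 4.6).
- For one worker, exactly one subgradient per record attains (1) with an extra factor $O(\log^{3/2}m)$ on the privacy term (Theorem 4.4).
- For strongly convex empirical problems, its privacy error is independent of the number of iterations, as in [1], without smoothness or full gradients (Theorem 4.5).

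For $n=1$ and constant $\epsilon$, the number of evaluations is optimal up to logarithms, by the lower bound of Menart and Nikolov [15] for general private optimizers. They also state a superlinear bound for a restricted class of private proxy oracles. Our workers keep hidden state, and each message depends on subgradients taken at many different points. Theorem 4.4 shows that such a bound cannot hold for protocols of this kind.

Several ingredients come from earlier work. The dyadic schedule is that of the tree mechanism [16, 17], used for learning in [12]. Querying at a running average is due to Nesterov and Shikhman [18] and Cutkosky [19], and it was applied to smooth private problems in [13, 14]. The mixing step is modeled on the momentum-conserving thermostat of Lowe [20]. Its analysis uses the classical fact that a Markov kernel does not increase relative entropy to an invariant measure [23]. We also use geometric budget allocation as in [1] and localization as in [6, 8, 4]. The new step is Lemma 4.2, which controls the effect of reused noise on arbitrary bounded subgradients.

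**Notation.** The Euclidean norm is $\|\cdot\|$, and $[n]=\{1,\dots,n\}$. For a convex function $f$, $\nabla f(x)$ is a fixed Borel choice of subgradient. Differential entropy is $h(\cdot)$, relative entropy is $\mathrm{KL}$, and $D_\theta$ is the Rényi divergence of order $\theta$. For an integer $c\ge1$, $\operatorname{ord}(c)$ is the largest $q$ such that $2^q$ divides $c$. The letter $C$ denotes absolute constants.

## 2. Problem Formulation and LDP

### 2.1 Problem Formulation

Record $l\in[m]$ of worker $i\in[n]$ defines a loss $f_{il}$. The empirical problem is

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ P(x)=F(x)+g(x),\qquad F(x)=\frac1{nm}\sum_{i=1}^n\sum_{l=1}^m f_{il}(x).\tag{2}$$

In the population problem, all records are independent and those of worker $i$ follow a distribution $\mathcal D_i$. These distributions need not be related. The objective is then $\bar P=\bar F+g$, where $\bar F(x)=\mathbb E F(x)$ is assumed finite.

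**Assumption 2.1.** Every possible loss $f_{il}:\mathbb R^d\to\mathbb R$ is convex and $B$-Lipschitz. The regularizer $g$ is public, closed, proper and convex, and its domain has diameter at most $D$.

This assumption is in force throughout. It covers hinge and logistic losses with an $\ell_1$ or $\ell_2$ penalty over a box. As in the smoothing methods [9, 10], losses may be queried outside the domain of $g$. We measure computation by the number of evaluations of the subgradients $\nabla f_{il}$.

### 2.2 Local Differential Privacy

Two data sets of a worker are adjacent if they differ in one record.

**Definition 2.2.** A protocol is *locally $\rho$-zCDP* if the following holds for each worker $i$, whenever the data and random bits of all other parties are fixed. The laws $Q,Q'$ of the entire message sequence of worker $i$ under adjacent data sets satisfy $D_\theta(Q\|Q')\le\theta\rho$ for all $\theta>1$.

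We use the following facts from [21].

- Shifting $\mathcal N(0,\sigma^2I_d)$ by a vector $b$ gives divergence $\theta\|b\|^2/(2\sigma^2)$.
- Post-processing does not increase $D_\theta$.
- If the conditional laws at step $c$ have divergence at most $\theta\rho_c$ for every history, then the joint laws have divergence at most $\theta\sum_c\rho_c$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

In particular, for $\epsilon\le1$ and $\delta\le1/e$, the choice

$$\rho=\frac{\epsilon^2}{9\ln(1/\delta)}\tag{3}$$

gives $(\epsilon,\delta)$-LDP. The theorems below assume $0<\rho\le1$.

## 3. Algorithm Development

The analysis requires the deterministic updates to preserve volume, which rules out proximal steps. We therefore replace $g$ by its Lipschitz envelope

$$\hat g(x)=\min_y\ \{g(y)+B\|x-y\|\},$$

and let $\Pi(x)$ be the minimizer of least norm. The function $\hat g$ is convex and $B$-Lipschitz, and $\hat g\le g$. Since $F$ is $B$-Lipschitz, $\hat P=F+\hat g$ satisfies

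$$P(\Pi(x))\le\hat P(x)\le P(x).\tag{4}$$

Computing $\Pi$ and $\nabla\hat g$ involves no data. If $g$ is an indicator function, it takes one projection.

The server keeps an iterate $z^t$ and its running average $x^t$. Subgradients are evaluated at the average and subtracted from the iterate. Set

$$J=\lfloor\log_2m\rfloor+1,\qquad M=2^J\in(m,2m],\qquad w=\frac1{nJ}.$$

Each worker keeps $J$ private buffers in $\mathbb R^d$. The iterate has weight $1$ and each buffer has weight $w$, so the total weight is $2$.

The operation $\mathrm{Mix}(z,u_1,\dots,u_r)$ draws independent vectors $\zeta_0\sim\mathcal N(0,\tau I_d)$ and $\zeta_1,\dots,\zeta_r\sim\mathcal N(0,(\tau/w)I_d)$. It computes

$$\bar z=\frac{z+w\sum_{j\le r}u_j}{1+rw},\qquad \bar\zeta=\frac{\zeta_0+w\sum_{j\le r}\zeta_j}{1+rw},$$

and sets

$$z\leftarrow\bar z+\zeta_0-\bar\zeta,\qquad u_j\leftarrow\bar z+\zeta_j-\bar\zeta\quad(j\le r).\tag{5}$$

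Thus Mix keeps the weighted mean and redraws the deviations from it.

> **Algorithm 1.**
>
> **Input:** a starting point $a$, a step size $\gamma$, variances $\tau$ and $\xi^2$, and a public schedule $(i_t,l_t)_{t\le T}$.
>
> The server draws $x^0,z^0\sim\mathcal N(a,\tau I_d)$. Each worker $i$ draws $u_{i1},\dots,u_{iJ}\sim\mathcal N(a,(\tau/w)I_d)$ and sets $c_i=0$. All draws are independent.
>
> **For** $t=1,\dots,T$, with $i=i_t$:
>
> 1. The server sets $x^t=(t\,x^{t-1}+z^{t-1})/(t+1)$ and sends $x^t,z^{t-1}$ to worker $i$.
> 2. The worker computes $v^t=\nabla f_{il_t}(x^t)+\nabla\hat g(x^t)$ and $z=z^{t-1}-\gamma v^t$.
> 3. It increases $c_i$ by one. If $M$ divides $c_i$, it adds fresh $\mathcal N(0,\xi^2I_d)$ noise to $z$.
> 4. It runs $\mathrm{Mix}(z,u_{i1},\dots,u_{ir})$ with $r=\min\{J,1+\operatorname{ord}(c_i)\}$ and sends $z^t=z$ to the server.
>
> **Output:** $\hat x=\Pi(x^T)$.

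Each iteration uses one loss subgradient. The buffers add $O(d)$ amortized arithmetic operations per iteration and $O(d\log m)$ memory per worker.

## 4. Analysis

We bound the privacy loss and the error separately, and then choose the parameters. The proofs are in Appendix A.

### 4.1 Separate Analysis of Privacy and Utility

Split the local steps of each worker into consecutive *epochs* of length $M$. Let $k_{il,e}$ be the number of times worker $i$ uses record $l$ in its epoch $e$. The *load* of the schedule is

$$\Lambda=\max_{i,l}\sum_e k_{il,e}^2 .$$

**Lemma 4.1.** For a fixed schedule, Algorithm 1 is locally $\rho$-zCDP with

$$\rho=2\gamma^2B^2\Lambda\left(\frac{nJ^2}{\tau}+\frac1{\xi^2}\right).$$

The term $1/\xi^2$ can be omitted if no worker completes an epoch.

Noise stays in the buffers for many iterations, so it is correlated with later subgradients. Without smoothness, this correlation can be large in any single iteration. The next lemma shows that its total cost grows only logarithmically with $T$.

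**Lemma 4.2.** Fix the data and the schedule. Suppose that $T\ge\max\{n,J\}$ and $\tau\ge\max\{\gamma^2B^2,\xi^2\}$. Then, for every $y\in\mathbb R^d$,

$$\gamma\sum_{t=1}^T\mathbb E\langle v^t,z^{t-1}-y\rangle\le\|a-y\|^2+2\gamma^2B^2T+3d\tau\ln(3T)+\frac{d\xi^2T}{2m}.$$

The Lyapunov function in the proof is a squared distance to $y$, minus $\tau$ times the entropy of the whole state. Steps 1 and 2 preserve this entropy. Step 4 can increase the squared distance, but only by increasing the entropy at least as much. In the end, the cost is $\tau$ times the entropy gained by the $d$-dimensional running sum of the iterates, and this gain is $O(d\log T)$.

**Lemma 4.3.** Assume the conditions on $T$ and $\tau$ in Lemma 4.2. Let the data and the schedule be independent of the Gaussian draws. Suppose that, given the first $t-1$ iterations, $\nabla f_{i_tl_t}(x^t)$ has conditional mean in $\partial F(x^t)$. Then, for every $y\in\operatorname{dom}g$,

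$$\mathbb E P(\hat x)-P(y)\le\frac{2\|a-y\|^2}{\gamma T}+2\gamma B^2+\frac{4d\tau\ln(3T)}{\gamma T}+\frac{d\xi^2}{2\gamma m}.\tag{6}$$

This statement holds both for $F,P$ with fixed data and for $\bar F,\bar P$ with random data.

### 4.2 Privacy-Utility Analysis with Dynamic Allocation

We first use every record exactly once.

**Theorem 4.4 (one pass).** Consider the population problem with $n=1$, and let $A=dJ^2\ln(3m)/\rho$. Run Algorithm 1 from $a\in\operatorname{dom}g$ with

$$T=m,\qquad l_t=t,\qquad \gamma=\frac{D}{B\sqrt{m+4A}},\qquad \tau=\frac{2\gamma^2B^2J^2}{\rho},\qquad \xi=0.$$

The entire sequence of iterates is $\rho$-zCDP, and

$$\mathbb E\bar P(\hat x)-\min\bar P\le4BD\sqrt{\frac1m+\frac{4dJ^2\ln(3m)}{\rho m^2}}.$$

Polylogarithmically many passes remove the logarithms from the error. Fix an integer $K\ge C_0\ln^3(2nm)$, where $C_0$ is a sufficiently large absolute constant. The procedure $\mathrm{Run}(a,\lambda,\rho)$ sets

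$$T=Knm,\qquad\gamma=\frac\lambda T,\qquad\xi^2=\frac{96\gamma^2B^2K}{\rho},\qquad\tau=nJ^2\xi^2,\tag{7}$$

and draws the pairs $(i_t,l_t)$ independently and uniformly. If the load exceeds $24K$, it returns $\Pi(a)$ without using any data. Otherwise it runs Algorithm 1.

**Theorem 4.5 (empirical risk).** Let $x^\star$ minimize (2).

(a) $\mathrm{Run}(a,\lambda,\rho)$ is locally $\rho$-zCDP and uses at most $Knm$ subgradients. Its output satisfies

$$\mathbb E P(\hat x)-P(x^\star)\le\frac{3\|a-x^\star\|^2}{\lambda}+\lambda B^2\left(\frac3{Knm}+\frac{96d}{\rho nm^2}\right).\tag{8}$$

(b) Suppose that $P$ is $\mu$-strongly convex. Let $a_0$ minimize $g$, and for $s=1,\dots,S$ set

$$a_s=\mathrm{Run}(a_{s-1},24/\mu,\rho_s),\qquad\rho_s=2^{s-S-1}\rho.$$

This protocol is locally $\rho$-zCDP and uses at most $SKnm$ subgradients. It satisfies

$$\frac\mu2\,\mathbb E\|a_S-x^\star\|^2\le\mathbb E P(a_S)-P(x^\star)\le\frac{CB^2}{\mu}\left(4^{-S}+\frac1{Knm}+\frac d{\rho nm^2}\right).\tag{9}$$

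The last term of (9) depends on neither $K$ nor $S$, so choosing either one too large does not worsen the guarantee. Applying part (b) to a sequence of regularized problems gives the main result.

**Theorem 4.6 (optimal population risk).** Let $L=\lceil\log_2(2nm)\rceil$, and suppose that $m\ge2L^2$. There is a locally $\rho$-zCDP protocol that uses $O(nm\log^4(nm))$ subgradients and whose output satisfies

$$\mathbb E\bar P(\hat x)-\min\bar P\le CBD\left(\frac1{\sqrt{nm}}+\frac{\sqrt d}{m\sqrt{n\rho}}\right)$$

for every dimension $d$ and all distributions $\mathcal D_1,\dots,\mathcal D_n$. With the choice (3), the protocol is $(\epsilon,\delta)$-LDP and attains (1).

## 5. Conclusions

For Lipschitz convex losses, privacy at the optimal error costs only a polylogarithmic factor in gradient computation over reading the data once. This remains true with an untrusted server, heterogeneous workers and a nonsmooth regularizer.

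The result has limits. The protocol uses one exchange with the server per subgradient, whereas [4] needs fewer rounds at a higher computational cost. We require subgradients on all of $\mathbb R^d$. We have not optimized the constants or run experiments. It remains open whether $O(nm)$ subgradients give (1) with no logarithmic loss, and whether nearly linear computation is compatible with few rounds.

## A. Appendix

### A.1 Proof of Lemma 4.1

Fix a worker and adjacent data sets $\mathcal S,\mathcal S'$ that differ in record $l$. Fix the data and random bits of all other parties. The input that the worker receives at its local step $c$ is then a function of its earlier messages.

Let $v_c,v'_c$ be the vectors that step 2 computes from this input under $\mathcal S$ and $\mathcal S'$, and put $\Delta_c=-\gamma(v_c-v'_c)$. Then $\|\Delta_c\|\le2\gamma B$, and $\Delta_c=0$ unless step $c$ uses record $l$.

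**Carry vectors.** Define vectors $b_1,\dots,b_J$, initially zero. At local step $c$, with $r=\min\{J,1+\operatorname{ord}(c)\}$, compute

$$\sigma_c=\Delta_c+\sum_{j\le r}b_j.$$

Then reset $b_1,\dots,b_r$ to zero and, if $M\nmid c$, set $b_r=\sigma_c$. All these vectors are functions of the messages sent before step $c$.

Let $q=\min\{\operatorname{ord}(c),J\}$ and $I_c=(c-2^q,c]$. We claim that

$$\sigma_c=\sum_{c'\in I_c}\Delta_{c'}.\tag{10}$$

Buffer $j$ is used exactly at the multiples of $2^{j-1}$. For $j\le q$, its last use before $c$ was at step $c-2^{j-1}$, which has order $j-1$. By induction, $b_j$ is therefore the sum of the $\Delta_{c'}$ over $(c-2^j,c-2^{j-1}]$.

If $q<J$, then $r=q+1$, and $c-2^q$ is either zero or has order greater than $q$. In both cases $b_r=0$ just before step $c$. The intervals for $j\le q$, together with $\{c\}$, partition $I_c$. This proves (10).

**Comparison of the two runs.** Under $\mathcal S$, record the messages together with the shifted buffers $u_j-b_j/w$. Under $\mathcal S'$, record the messages together with the buffers themselves. These two extended processes have the same initial law.

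Condition on a common extended history before step $c$. Before any new noise is added, the weighted sum $z+w\sum_{j\le r}u_j$ under $\mathcal S$ exceeds the one under $\mathcal S'$ by $\sigma_c$.

Suppose that $M\nmid c$. In the update (5) under $\mathcal S'$, replace $\zeta_r$ by $\zeta_r-\sigma_c/w$. This adds $\sigma_c/(1+rw)$ to each of $z,u_1,\dots,u_r$, and subtracts a further $\sigma_c/w$ from $u_r$. The result is exactly the recorded update under $\mathcal S$. Hence the conditional divergence is at most

$$\frac{\theta\|\sigma_c/w\|^2}{2\tau/w}=\frac{\theta\|\sigma_c\|^2}{2\tau w}.$$

Suppose that $M\mid c$. The recorded update under $\mathcal S$ is then the update under $\mathcal S'$ with the noise of step 3 shifted by $\sigma_c$. The conditional divergence is at most $\theta\|\sigma_c\|^2/(2\xi^2)$.

**Summation.** Let $k(I)$ count the uses of record $l$ in an interval $I$. This count depends only on the schedule, and (10) gives $\|\sigma_c\|\le2\gamma Bk(I_c)$.

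For each $q\in\{0,\dots,J\}$, the intervals $I_c$ of length $2^q$ are disjoint, and each lies within one epoch. Their values $k(I_c)^2$ therefore sum to at most $\Lambda$. By composition, the divergence between the extended processes is at most

$$\theta\cdot2\gamma^2B^2\Lambda\left(\frac J{\tau w}+\frac1{\xi^2}\right).$$

The messages are a marginal of each extended process, and $1/w=nJ$. ∎

### A.2 Proof of Lemma 4.2

Let $X^t=(t+1)x^t$, so that step 1 reads $X^t=X^{t-1}+z^{t-1}$. Collect the iterate and all buffers in $\mathbf z=(z,(u_{ij})_{i,j})$, and write

$$\|\mathbf z-y\|_w^2=\|z-y\|^2+w\sum_{i,j}\|u_{ij}-y\|^2.$$

Let $\pi$ be the Gaussian law with density $Z^{-1}\exp(-\|\mathbf z-y\|_w^2/(2\tau))$. For a random state $(X,\mathbf z)$, define

$$\Phi=\tfrac12\mathbb E\|\mathbf z-y\|_w^2-\tau h(X,\mathbf z)+\tau\ln Z.\tag{11}$$

Expanding the relative entropy gives the equivalent form

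$$\Phi=\tau\,\mathrm{KL}\big(\mathrm{Law}(X,\mathbf z)\,\big\|\,\mathrm{Law}(X)\otimes\pi\big)-\tau h(X).\tag{12}$$

Since $\|v^t\|\le2B$, all second moments are finite, so all entropies are bounded above. The initial value of $\Phi$ is finite, and the estimates below show inductively that $\Phi$ stays finite. Thus $h(X,\mathbf z)$ is finite at every stage. So is $h(X)$, because $h(X)\ge h(X,\mathbf z)-h(\mathbf z)$.

We follow $\Phi$ through one iteration.

**Step 1.** The map $X\mapsto X+z$, with $\mathbf z$ unchanged, is a bijection of the state space that preserves Lebesgue measure. No term of (11) changes.

**Step 2.** The data and the schedule are fixed, so $v^t$ is a Borel function of $X^t$ alone. For each $X^t$, the update translates $z$ by a fixed vector. By Fubini's theorem it is a measure-preserving bijection, whether or not $v^t$ is continuous in $X^t$. The entropy is unchanged, and $\Phi$ changes by

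$$-\gamma\mathbb E\langle v^t,z^{t-1}-y\rangle+\frac{\gamma^2}2\mathbb E\|v^t\|^2\le-\gamma\mathbb E\langle v^t,z^{t-1}-y\rangle+2\gamma^2B^2.$$

**Step 3.** Adding independent noise does not decrease entropy, so $\Phi$ increases by at most $d\xi^2/2$. This happens at most $T/M\le T/m$ times in total.

**Step 4.** We show that Mix leaves $\pi$ invariant, although it does not use $y$. Put $W=1+rw$. For every $j\in\{0,\dots,r\}$,

$$\mathrm{Cov}(\zeta_j,\bar\zeta)=\frac\tau WI_d=\mathrm{Cov}(\bar\zeta,\bar\zeta).$$

Hence $\bar\zeta$ is independent of the deviations $(\zeta_j-\bar\zeta)_j$. Under $\pi$, the vector $(z-y,u_{i1}-y,\dots,u_{ir}-y)$ has the law of $(\zeta_0,\dots,\zeta_r)$ and is independent of the other buffers. Mix keeps its weighted mean and replaces its deviations by an independent copy, so its law is unchanged.

Mix does not read or change $X$. It therefore leaves $\mathrm{Law}(X)\otimes\pi$ invariant. By (12) and the data-processing inequality, $\Phi$ does not increase.

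**Telescoping.** Initially $X^0$ is independent of $\mathbf z^0$, and $\mathbf z^0$ has the law $\pi$ with every block shifted by $a-y$. The total weight is $2$, so (12) gives

$$\Phi^0=\|a-y\|^2-\tau h(X^0).$$

It also gives $\Phi^T\ge-\tau h(X^T)$. Summing the four estimates over all iterations yields

$$\gamma\sum_{t=1}^T\mathbb E\langle v^t,z^{t-1}-y\rangle\le\|a-y\|^2+2\gamma^2B^2T+\frac{d\xi^2T}{2m}+\tau\big(h(X^T)-h(X^0)\big).\tag{13}$$

**Entropy of the running sum.** A crude moment bound suffices. Let $R_t=(\mathbb E\|\mathbf z^t-a\|_w^2)^{1/2}$, so that $R_0=\sqrt{d\tau(1+nJ)}$.

In the norm $\|\cdot\|_w$, Mix applies an orthogonal projection that fixes $(a,\dots,a)$ and then adds noise of second moment $rd\tau$. Minkowski's inequality and the assumption on $\tau$ give

$$R_t\le R_{t-1}+2\gamma B+\xi\sqrt d+\sqrt{Jd\tau}\le R_{t-1}+4\sqrt{Jd\tau}.$$

Since $n,J\le T$, we have $R_t\le6T^{3/2}\sqrt{d\tau}$ for all $t\le T$. From $X^T=x^0+\sum_{t<T}z^t$ we obtain

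$$\big(\mathbb E\|X^T-(T+1)a\|^2\big)^{1/2}\le12\,T^{5/2}\sqrt{d\tau}\le(3T)^3\sqrt{d\tau}.$$

The Gaussian maximizes entropy for a given second moment, and $h(X^0)$ is the entropy of $\mathcal N(0,\tau I_d)$. Hence $h(X^T)-h(X^0)\le3d\ln(3T)$. Substituting into (13) completes the proof. ∎

### A.3 Proof of Lemma 4.3

The vectors $x^t$ and $z^{t-1}$ are determined by the first $t-1$ iterations. Given those iterations, $v^t$ has a conditional mean $\bar v^t\in\partial\hat P(x^t)$. Step 1 gives $z^{t-1}=x^t+t(x^t-x^{t-1})$. By convexity,

$$\langle\bar v^t,z^{t-1}-y\rangle\ge\hat P(x^t)-\hat P(y)+t\big(\hat P(x^t)-\hat P(x^{t-1})\big).$$

Taking expectations and summing over $t$, we get

$$(T+1)\,\mathbb E[\hat P(x^T)-\hat P(y)]\le\mathbb E[\hat P(x^0)-\hat P(y)]+\sum_{t=1}^T\mathbb E\langle v^t,z^{t-1}-y\rangle.$$

Since $\hat P$ is $2B$-Lipschitz,

$$\gamma\,\mathbb E[\hat P(x^0)-\hat P(y)]\le2\gamma B\,\mathbb E\|x^0-y\|\le\tfrac12\big(\|a-y\|^2+d\tau\big)+2\gamma^2B^2.$$

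Apply Lemma 4.2 conditionally on the data and the schedule, and then average. This gives

$$\gamma(T+1)\,\mathbb E[\hat P(x^T)-\hat P(y)]\le\tfrac32\|a-y\|^2+2\gamma^2B^2(T+1)+4d\tau\ln(3T)+\frac{d\xi^2T}{2m}.$$

Dividing by $\gamma(T+1)$ and using (4) proves (6). The same proof applies to $\bar F$ and $\bar P$, because $\bar F$ is also convex and $B$-Lipschitz. ∎

### A.4 Proof of Theorem 4.4

The load is $1$, and no epoch is completed because $m<M$. Lemma 4.1 gives the privacy claim.

Record $t$ is independent of the first $t-1$ iterations, so its subgradient has conditional mean in $\partial\bar F(x^t)$. Also, $J\le m$ and $\tau\ge\gamma^2B^2$. Lemma 4.3 bounds the excess risk by

$$\frac{2D^2}{\gamma m}+\frac{2\gamma B^2(m+4A)}{m}=\frac{4BD\sqrt{m+4A}}{m},$$

which is the stated bound. ∎

### A.5 Proof of Theorem 4.5

**The load.** We first show that $\Pr(\Lambda>24K)\le1/T$. Fix a record $(i,l)$. The number of steps of worker $i$ is binomial with mean $Km$, so it exceeds $2Km$ with probability at most $e^{-K/3}$. Otherwise all its steps lie in its first $2K$ epochs.

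Extend the worker's sequence of record indices to an infinite independent uniform sequence. The counts $k_1,\dots,k_{2K}$ of record $l$ in the first $2K$ full epochs are independent, with law $\mathrm{Bin}(M,1/m)$. As $M\le2m$,

$$\mathbb E k_e^2\le6,\qquad\mathbb E\exp(k_e)\le\exp(4).$$

By Markov's inequality, some $k_e$ exceeds $K^{1/3}$ with probability at most $2K\exp(4-K^{1/3})$.

The variables $\min\{k_e^2,K^{2/3}\}$ are independent, lie in $[0,K^{2/3}]$, and have total mean at most $12K$. By the Chernoff bound, their sum exceeds $24K$ with probability at most $\exp(-4K^{1/3})$. A union bound over the records gives

$$\Pr(\Lambda>24K)\le nm\Big(e^{-K/3}+2Ke^{4-K^{1/3}}+e^{-4K^{1/3}}\Big).$$

If $C_0$ is large enough, then for all $K\ge C_0\ln^3(2nm)$ the right side is at most $1/(Knm)=1/T$, and also

$$K\ge8J^2\ln(3T).\tag{14}$$

**Part (a).** If $\Lambda>24K$, no data are used. Otherwise Lemma 4.1 and (7) bound the privacy parameter by $2\gamma^2B^2\cdot24K\cdot2/\xi^2=\rho$.

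For the error, first consider running Algorithm 1 on the random schedule whatever its load. The pair $(i_t,l_t)$ is then uniform and independent of the earlier iterations. The conditions on $T$ and $\tau$ hold by (7), so Lemma 4.3 applies with $y=x^\star$. By (7) and (14), the last two terms of (6) sum to

$$\frac{d\xi^2}{\gamma m}\left(\frac{4J^2\ln(3T)}K+\frac12\right)\le\frac{d\xi^2}{\gamma m}=\frac{96\lambda B^2d}{\rho nm^2}.$$

The excess risk of this run is nonnegative. Its expectation therefore bounds the contribution of the event $\Lambda\le24K$ to the excess risk of Run.

On the complementary event, which has probability at most $1/T$, (4) gives

$$P(\Pi(a))-P(x^\star)\le2B\|a-x^\star\|\le\frac{\|a-x^\star\|^2}{\gamma}+\gamma B^2.$$

Adding the two contributions and using $\gamma T=\lambda$ proves (8).

**Part (b).** Privacy follows by composition, since $\sum_s\rho_s\le\rho$.

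Let $G_s=\mathbb E P(a_s)-P(x^\star)$. Strong convexity gives $\frac\mu2\mathbb E\|a_s-x^\star\|^2\le G_s$. Since $a_0$ minimizes $g$, we also have $G_0\le B\|a_0-x^\star\|$, and so $G_0\le2B^2/\mu$.

Applying (8) conditionally on $a_{s-1}$, with $\lambda=24/\mu$, gives

$$G_s\le\frac{G_{s-1}}4+\frac{24B^2}{\mu}\left(\frac3{Knm}+\frac{96d}{\rho_snm^2}\right).$$

We unroll this recursion and use

$$\sum_{s=1}^S4^{s-S}\le\frac43,\qquad\sum_{s=1}^S\frac{4^{s-S}}{\rho_s}=\frac2\rho\sum_{s=1}^S2^{s-S}\le\frac4\rho.$$

This proves (9). ∎

### A.6 Proof of Theorem 4.6

We use localization [6, 8, 4] and the stability of regularized minimizers [22]. Set

$$\alpha^2=\frac1{nm}+\frac d{\rho nm^2},\qquad\mu_p=\frac{2^pB\alpha}D,\qquad m_p=\Big\lfloor\frac m{2p^2}\Big\rfloor\qquad(p\in[L]).$$

Then $\sum_pm_p\le m$. The assumption $m\ge2L^2$ gives $m_p\ge m/(4p^2)$.

**Protocol.** Each worker sets aside disjoint batches of sizes $m_1,\dots,m_L$. Let $F_p$ be the average loss over the $p$-th batches of all workers, and choose any $q_0\in\operatorname{dom}g$.

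In phase $p$, apply Theorem 4.5(b) to $F_p$ with the public regularizer

$$g_p(x)=g(x)+\frac{\mu_p}2\|x-q_{p-1}\|^2.$$

Use the budget $\rho$, $S=L$ stages and $K=\lceil C_0\ln^3(2nm)\rceil$. Call the result $q_p$. The final output is $\hat x=\Pi(q_L)$, where $\Pi$ is defined from the original $g$.

Each record is used in only one phase, so the protocol is locally $\rho$-zCDP. It uses at most $\sum_pLKnm_p=O(nm\log^4(nm))$ subgradients.

**One phase.** Let $y_p$ be the exact minimizer of $F_p+g_p$, and let $y_0$ minimize $\bar P$. By (9),

$$\mathbb E\|q_p-y_p\|^2\le\frac{CB^2p^4\alpha^2}{\mu_p^2}=CD^2p^44^{-p}.\tag{15}$$

Condition on the earlier phases. Replacing one record of the current batch by an independent copy changes $F_p$ by a function with Lipschitz constant $2B/(nm_p)$. By strong convexity, $y_p$ moves by at most $2B/(\mu_pnm_p)$.

Exchanging the record with its copy shows that, at $y_p$, the expected loss on the copy exceeds the expected loss on the record by at most $2B^2/(\mu_pnm_p)$. Averaging over the records gives

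$$\mathbb E[\bar F(y_p)-F_p(y_p)]\le\frac{2B^2}{\mu_pnm_p}.$$

This step needs independent records, but not identical distributions.

The point $y_{p-1}$ is fixed by the conditioning, and $(F_p+g_p)(y_p)\le(F_p+g_p)(y_{p-1})$. Therefore

$$\mathbb E[\bar P(y_p)-\bar P(y_{p-1})]\le\frac{\mu_p}2\mathbb E\|y_{p-1}-q_{p-1}\|^2+\frac{2B^2}{\mu_pnm_p}.\tag{16}$$

**Summation.** We have $\|y_0-q_0\|\le D$ and $1/(nm_p)\le4p^2\alpha^2$. Together with (15), this bounds the right side of (16) by $CBD\alpha\,p^42^{-p}$. Summing over $p$ gives

$$\mathbb E\bar P(y_L)-\min\bar P\le CBD\alpha.$$

Finally, $\bar F+\hat g$ is $2B$-Lipschitz. By (4) and (15),

$$\mathbb E[\bar P(\hat x)-\bar P(y_L)]\le2B\,\mathbb E\|q_L-y_L\|\le CBD\,L^22^{-L}\le\frac{CBD}{\sqrt{nm}}.$$

Adding the last two bounds proves the theorem. ∎
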